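# A short proof that a uniquely defined 2-means is optimal under balanced spherical mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruwet and Haesbroeck (2013) state that the 2-means rule has the Bayes error rate under a balanced mixture of two translates of a spherical, radially non-increasing density with finite variance. They state the same for strictly increasing penalty functions, under a conjecture on the position of the centers. Their definition of the centers presupposes that the minimizer is unique. With that convention, both statements are proved here in a few lines, without first-order conditions or results on principal points, and the conjecture is shown to be unnecessary outside dimension two. For the 2-means, uniqueness is then proved for normal components and for Student components with more than two degrees of freedom. It cannot be dropped in general: in every dimension, there is a mixture of the above type for which no minimizer has the Bayes error rate.

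*Keywords:* Bayes rule, Cluster analysis, Error rate, k-means, Principal points, Uniqueness.

## 1. Introduction

A clustering method builds groups without seeing any labels. When the data come from a mixture, the groups can nevertheless be compared with the components, and the method has an error rate like any classifier. One may then ask when it matches the Bayes rule, which knows the components.

For the k-means, this is a question about the principal points of Flury (1990). Tarpey (1994) showed that the two principal points of a symmetric unimodal distribution need not be symmetric, although they are so under strong unimodality. Yamamoto and Shinozaki (2000a) gave conditions for uniqueness in univariate location mixtures. Yamamoto and Shinozaki (2000b) showed that, for two spherical components, the points lie on the line joining the means. The error rate under normality was studied by Qiu and Tamhane (2007) and Qiu (2010), and a geometric argument for spherical normal components appears in Yan et al. (2013). Bodmann and George (2019) treated the uniform distribution on two touching spheres. The general optimality statement is Proposition 1 of Ruwet and Haesbroeck (2013), whose argument combines the theorem of Yamamoto and Shinozaki (2000b) with the first-order conditions of the minimization problem.

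This paper gives a proof that needs neither ingredient. The statement has two readings. If "the" centers are the unique minimizer, as their definition presupposes, it is true and is proved here in full. If they may be any minimizer, it is false, and a counterexample is given. Uniqueness of the 2-means is also established directly for the two families named by Ruwet and Haesbroeck (2013), the normal and the finite-variance Student distributions. This last result overlaps with those of Yamamoto and Shinozaki, and in the normal case only the proof is offered as a contribution.

Throughout, $e_1=(1,0,\ldots,0)^t\in\mathbb R^p$, and $x_1$, $X_1$, $Z_1$ are the first coordinates of $x$, $X$, $Z$.

Section 2 describes the procedure and the model. Section 3 states the optimality result, Section 4 examines uniqueness and Section 5 concludes. The propositions are proved in the Appendix.

## 2. The 2-means procedure

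Let $X$ be a random vector in $\mathbb R^p$ and let $\Omega$ be a strictly increasing penalty function on $[0,\infty)$. The generalized 2-means minimizes

$$W(t_1,t_2)=E\,\Omega\Big(\min_{j=1,2}\|X-t_j\|\Big),$$

which is assumed finite. The 2-means is the case $\Omega(x)=x^2$, where this assumption reads $E\|X\|^2<\infty$. An unordered pair minimizing $W$ is called a *solution*. The centers are *well defined* if there is exactly one solution $\{T_1,T_2\}$. Each point is allocated to its nearest center, so two distinct centers give clusters $C_1,C_2$ separated by their perpendicular bisector.

Let $Z$ have density $K\sigma^{-p}g(\|z\|^2/\sigma^2)$, where the generator $g$ is non-increasing. Let $S$ be independent of $Z$ and uniform on $\{-1,1\}$. The model is

**(O)** $\qquad X=S\mu+Z,\qquad \mu=\mu_1e_1,\quad \mu_1>0.$

For each unit vector $u$, the variable $u^tZ$ is distributed as $Z_1$. Integrating out the other coordinates shows that $|Z_1|$ has a non-increasing density $q$ on $(0,\infty)$.

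The quadratic penalty will be handled through the even function

$$h(x)=E|Z_1+x|=E\max(|Z_1|,|x|).$$

The two expressions agree because $Z_1$ is symmetric and $|x+z|+|x-z|=2\max(|z|,|x|)$. The second one gives

$$h'(x)=\int_0^x q(y)\,dy>0\qquad (x>0),\tag{1}$$

so $h(x)$ is strictly increasing in $|x|$.

## 3. Error rate

Let $f_1$ and $f_2$ be the densities of $Z-\mu$ and $Z+\mu$. With the clusters labeled in the more favorable order, the error rate satisfies

$$\mathrm{ER}=\frac12\int_{C_2}f_1+\frac12\int_{C_1}f_2\ \ge\ \frac12\int\min(f_1,f_2)=\mathrm{ER}^{\mathrm{BR}},\tag{2}$$

where $\mathrm{ER}^{\mathrm{BR}}$ is the Bayes error rate. Since $\|x+\mu\|^2-\|x-\mu\|^2=4\mu_1x_1$, one has $f_1\ge f_2$ on $\{x_1<0\}$ and $f_1\le f_2$ on $\{x_1>0\}$. Splitting along the hyperplane $\{x_1=0\}$ therefore gives equality in (2). If $g$ is strictly decreasing, these inequalities are strict and, up to null sets, no other partition gives equality.

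Conjecture 1 of Ruwet and Haesbroeck (2013) asserts that the generalized 2-means centers lie on the first axis. Cases (i) and (ii) below are the two parts of their optimality result.

**Proposition 1.** *Consider model* **(O)** *and a strictly increasing penalty $\Omega$ for which the centers are well defined. Then $\mathrm{ER}=\mathrm{ER}^{\mathrm{BR}}$ in each of the following cases:*

*(i) $\Omega(x)=x^2$;*

*(ii) the centers lie on the first axis;*

*(iii) $p\ne2$.*

The proof starts from the familiar remark that a unique minimizer inherits the symmetries of the distribution. Chakravarti et al. (2019, Section 2.3) make this remark for normal mixtures. Applying it first leaves only pairs $\{-t,t\}$, and for these the best direction is read off from (1). This replaces the theorem of Yamamoto and Shinozaki (2000b). No smoothness of $\Omega$ is required.

## 4. Uniqueness of the centers

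### 4.1. Normal and Student components

For the quadratic penalty, Jensen's inequality yields existence, uniqueness and optimality together.

**Proposition 2.** *Consider model* **(O)** *with $E\|X\|^2<\infty$, and suppose that $h(x)^2-x^2$ is strictly decreasing on $[\mu_1,\infty)$. Then $\{-h(\mu_1)e_1,\,h(\mu_1)e_1\}$ is the only 2-means solution, and its error rate is $\mathrm{ER}^{\mathrm{BR}}$.*

The hypothesis can be checked without computing $h$.

**Proposition 3.** *Suppose that $q$ is positive, has a finite second moment, and that $s\mapsto q(\sqrt s)^{-2/3}$ is convex on $(0,\infty)$. Then $h(x)^2-x^2$ is strictly decreasing on $[0,\infty)$.*

Up to a constant factor, $q(\sqrt s)^{-2/3}$ equals

$$\exp\Big(\frac{s}{3\sigma^2}\Big)\qquad\text{or}\qquad\Big(1+\frac{s}{\nu\sigma^2}\Big)^{(\nu+1)/3}$$

for normal components and for Student components with $\nu>2$ degrees of freedom, respectively. Both functions are convex. For these models, the 2-means is thus well defined and optimal for all $p$, $\sigma$ and $\mu_1$.

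The proof of Proposition 3 is a sign-change comparison in the manner of Karlin and Novikoff (1963). The reference law is the Student distribution with two degrees of freedom. Under it, every point is the midpoint of the conditional means to its left and right (see Nevzorov, 2005), which makes it the natural boundary case.

### 4.2. Failure without uniqueness

Ruwet and Haesbroeck (2013) derive $T_1=-T_2$ by substituting $T_1+T_2-x$ for $x$ in a first-order condition. This substitution preserves the density of $X$ only if $T_1+T_2=0$, which is the desired conclusion. The next result shows that the step cannot be justified from model **(O)** alone. Recall that a 2-means solution exists whenever $E\|X\|^2<\infty$ (Graf and Luschgy, 2000, Theorem 4.12).

**Proposition 4.** *Consider model* **(O)** *with $E\|X\|^2<\infty$ and $g$ strictly decreasing.*

*(a) All 2-means solutions have error rate $\mathrm{ER}^{\mathrm{BR}}$ if and only if the solution is unique.*

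*(b) If $\mu_1=1$ and $Z\sim0.99\,N_p(0,I_p)+0.01\,N_p(0,10^4I_p)$, then, for any $p\geq 1$, every 2-means solution has an error rate strictly above $\mathrm{ER}^{\mathrm{BR}}$.*

Part (b) carries the asymmetry observed by Tarpey (1994) over to mixtures. For $p=1$ the centers trivially lie on the first axis, so uniqueness cannot be removed from any of the three cases of Proposition 1.

## 5. Conclusion

Under model **(O)**, a well-defined 2-means is optimal because its centers are opposite and $h$ is increasing. The same conclusion holds for a well-defined generalized 2-means, with the axis conjecture used only when $p=2$. Uniqueness has been proved for the quadratic penalty with normal or finite-variance Student components. No criterion for uniqueness is given for other penalties.

The proof of Proposition 2 also applies to normal components with any common positive definite covariance matrix, once $h$ is replaced by $h_u(x)=E|u^tZ+x|$. In the notation of that proof, if $m\ne0$ then

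$$H^2\le h_u\big(\sqrt{\|m\|^2+a^2}\big)^2<\|m\|^2+h_u(a)^2,$$

so the pair $\pm h_u(a)u$ is strictly better than the pair $m\pm ru$. Every solution is therefore symmetric. Hence the restriction to symmetric centers in Chakravarti et al. (2019) does not change the population solution, as those authors conjectured.

## Appendix

**Proof of Proposition 1.** The two centers are distinct, because a solution $\{t,t\}$ would make every $\{t,s\}$ a solution. Since $X$ and $-X$ have the same distribution, uniqueness gives $\{T_1,T_2\}=\{-T_1,-T_2\}$. The centers are therefore $\pm ru$, with $r>0$ and $\|u\|=1$. It suffices to show that $u=\pm e_1$, for the bisector is then $\{x_1=0\}$ and equality holds in (2).

(i) The squared distance from $X$ to the nearer of $\pm ru$ is $\|X\|^2+r^2-2r|u^tX|$. Moreover, $u^tX$ is distributed as $S\,u^t\mu+Z_1$. Hence

$$W(-ru,ru)=E\|X\|^2+r^2-2r\,h(u^t\mu).$$

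By (1), a minimizing $u$ maximizes $|u^t\mu|$, so $u=\pm e_1$.

(ii) Here $u=\pm e_1$ by hypothesis.

(iii) The case $p=1$ is contained in (ii). If $p\ge3$, the rotations fixing $e_1$ preserve the distribution of $X$, so they send $u$ to $\pm u$. A vector off the first axis has infinitely many images under these rotations, so $u=\pm e_1$. $\square$

**Proof of Proposition 2.** Write an arbitrary pair as $m\pm ru$, with $r\ge0$ and $\|u\|=1$, and put $a=u^t\mu$ and $c=u^tm$. The squared distance from $X$ to the nearer point is $\|X-m\|^2+r^2-2r|u^tX-c|$. Since $EX=0$,

$$W(m-ru,m+ru)=E\|X\|^2+\|m\|^2+(r-H)^2-H^2,\tag{3}$$

where

$$H=E|u^tX-c|=\tfrac12\big(h(c+a)+h(c-a)\big).$$

Put $W^*=E\|X\|^2-h(\mu_1)^2$. If $m=0$, then $H=h(a)\le h(\mu_1)$. Thus $W\ge W^*$, with equality exactly when $u=\pm e_1$ and $r=h(\mu_1)$.

Now let $m\ne0$. By (1), the derivative of $s\mapsto h(\sqrt s)$ is half the average of $q$ over $(0,\sqrt s)$, which is non-increasing in $s$. This function is therefore concave and increasing. The mean of $(c+a)^2$ and $(c-a)^2$ is $c^2+a^2\le\|m\|^2+\mu_1^2$. Jensen's inequality, followed by the hypothesis, gives

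$$H^2\le h\Big(\sqrt{\|m\|^2+\mu_1^2}\Big)^2<\|m\|^2+h(\mu_1)^2 .$$

So $W>W^*$ by (3). The only solution is thus $\pm h(\mu_1)e_1$, whose bisector is $\{x_1=0\}$. $\square$

**Proof of Proposition 3.** It suffices to prove $h(x)h'(x)<x$ for each $x>0$. For $b>0$, the density $q_b(y)=b^2(b^2+y^2)^{-3/2}$ on $(0,\infty)$ satisfies

$$\int_0^xq_b(y)\,dy=\frac{x}{\sqrt{b^2+x^2}},\qquad\int_0^\infty\max(x,y)\,q_b(y)\,dy=\sqrt{b^2+x^2}.$$

Fix $x$. Since $0<h'(x)<1$, one can choose $b$ with $h'(x)=x/\sqrt{b^2+x^2}$. Then $\delta=q-q_b$ has integral zero over $(0,x)$ and over $(x,\infty)$.

The function $q_b(\sqrt s)^{-2/3}$ is affine in $s$, so the convexity hypothesis makes $\{\delta\ge0\}$ an interval. This interval meets $(0,x)$, since $\int_0^x\delta=0$. It does not contain $(x,\infty)$: otherwise $q=q_b$ almost everywhere there, whereas $q_b$ has an infinite second moment. Hence there is a finite $y_0\ge x$ with $\delta\ge0$ on $(x,y_0)$ and $\delta<0$ on $(y_0,\infty)$. Using the two vanishing integrals,

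$$h(x)-\sqrt{b^2+x^2}=\int_0^\infty\max(x,y)\,\delta(y)\,dy=\int_x^\infty(y-y_0)\,\delta(y)\,dy<0.$$

Multiplying by $h'(x)=x/\sqrt{b^2+x^2}$ gives $h(x)h'(x)<x$. $\square$

**Proof of Proposition 4.** Identity (3) holds under model **(O)** whenever $E\|X\|^2<\infty$. As $g$ is strictly decreasing, a pair with error rate $\mathrm{ER}^{\mathrm{BR}}$ has bisector $\{x_1=0\}$. For such a pair, $u=\pm e_1$ and $c=0$, so

$$W=W^*+\|m\|^2+\big(r-h(\mu_1)\big)^2.$$

The only solution that can have error rate $\mathrm{ER}^{\mathrm{BR}}$ is therefore $\pm h(\mu_1)e_1$, for which $W=W^*$. Together with Proposition 1, this proves (a).

For (b), the generator is a positive combination of decreasing exponentials, so it is enough to find a pair with $W<W^*$. Let $N$ be standard normal. Then $h(1)\le1+E|Z_1|=1+1.99\,E|N|<3$, so

$$E\|X\|^2-W^*<9.$$

On the other hand,

$$\begin{aligned}E\|X\|^2-W(0,100e_1)&=E\max(200X_1-10^4,\,0)\\&\ge10^4\,\mathbb P(X_1\ge100)\\&\ge10^4\cdot0.01\cdot\mathbb P(N\ge1.01)>15.\end{aligned}$$

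Hence $W(0,100e_1)<W^*$. $\square$
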